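# Worst-Case Constraint Tightening for Lipschitz State-Action Control Barrier Functions with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state-action control barrier function (SACBF) lets a safety filter accept or reject an input without a model. He, Shi, van den Boom, and De Schutter showed that a uniform learning error $\varepsilon$ is absorbed by tightening the state constraint by $2\beta\varepsilon/(1-\beta)$, where $\beta<1$ is the rate of an underlying barrier function. We ask how far this can be improved when the function to be learned may be any 1-Lipschitz function. Without memory there is no worst-case improvement, not even in the constant. With memory there is a polynomial one. Let the barrier function be 1-Lipschitz and the input set be $[-1,1]^{n_u}$. Let the dynamics have Lipschitz constants $1+\lambda$ in the state and $\lambda$ in the input, where $\max\{1-\beta,3\varepsilon\}\le\lambda\le1$. For SACBFs that depend on the last $j$ inputs and on one of $M\le1/\lambda$ modes, we prove that the optimal worst-case tightening is
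$$\frac{\varepsilon}{1-\beta}\left(\frac{\lambda^{jn_u}}{M}\right)^{1/(jn_u+1)},$$
up to factors that depend on $j$ and $n_u$ and are polylogarithmic in $1/\lambda$ and in the covering number of the state space. When $\lambda$ is of order $1-\beta$, one past input therefore lowers the exponent of $1/(1-\beta)$ from $1$ to $1/(n_u+1)$, whatever the state dimension.

## I. Introduction

### A. Background

A safety filter built on a control barrier function (CBF) needs a model to predict the successor state. An SACBF [1], [2] avoids the prediction, because the filter only checks the sign of a learned function at the current state and input. Learning errors are handled by tightening the state constraint.

In [1], the learned function approximates a target derived from a CBF with rate $\beta$. An error $\varepsilon$ then requires the tightening $2\beta\varepsilon/(1-\beta)$. Continuous-time analyses also divide an error by a recovery rate [3], [4]. The factor $1/(1-\beta)$ is costly for sampled systems, where it grows with the sampling frequency.

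These bounds are sufficient conditions for particular constructions. However, an SACBF need not be derived from a CBF or a value function, so a better target might tolerate much larger errors. Limitations are known for targets defined by contractive Bellman equations [5]. To our knowledge, the best tightening over all targets has not been determined.

We show that the answer depends on what the filter remembers. A memoryless filter decides afresh at each step and can lose $2\varepsilon$ each time. A filter with memory can commit to a course of action and pay only when the commitment is renewed. The difficulty is to commit using little memory. A direct way to spread one loss over $T$ steps is to store a state estimate with precision $\varepsilon/T$, but in dimension $n_x$ this takes about $T^{n_x}$ memory values. We show that $T$ values suffice up to logarithms, and that they can be necessary.

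### B. Contributions

All results concern 1-Lipschitz targets, uniform learning errors, and systems that satisfy Assumption 1 below.

(1) We prove that the tightening of [1], including its constant, is worst-case optimal among all memoryless targets. The hard instances are planar affine systems (Theorem 1).

(2) We construct targets that use $j$ past inputs and $M$ modes and achieve the rate in the abstract. The resulting filters accept every input that leads into the safe set of the CBF (Theorem 2). If safe trajectories keep moving, one past input suffices to replace $1/(1-\beta)$ by a polylogarithmic factor (Corollary 1 states the required speed and duration).

(3) We prove a matching lower bound for each $j$ and $M\le1/\lambda$, and a floor that no memory can beat (Theorem 3). We also show that the logarithmic factor in the upper bound cannot be replaced by an absolute constant (Proposition 1).

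## II. Preliminaries and problem formulation

### A. System and control barrier function

Consider the system
$$x_{t+1}=f(x_t,u_t),\qquad f:\mathcal X\times U\to\mathcal X,\tag{1}$$
where $\mathcal X\subset\mathbb R^{n_x}$ is compact and $U=[-1,1]^{n_u}$. States are measured in an arbitrary norm $\|\cdot\|$. Inputs and tuples of inputs are measured in the maximum norm $|\cdot|$. An *$r$-net* is a finite subset that has a point within distance $r$ of every state. The letter $C$ denotes absolute constants, and $[c]_+:=\max\{c,0\}$.

**Assumption 1.** There are $\beta\in(0,1)$, $\lambda\in[1-\beta,1]$, and a 1-Lipschitz function $B:\mathcal X\to\mathbb R$ such that $\mathcal S_B:=\{B\le0\}$ is non-empty and, for all states and inputs,
$$\min_{u\in U}B(f(x,u))\le\beta B(x),\tag{2}$$
$$\|f(x,u)-f(x',u')\|\le(1+\lambda)\|x-x'\|+\lambda|u-u'|.\tag{3}$$

The Euler discretization of a Lipschitz vector field with sampling time $\tau$ satisfies (3) with $\lambda=O(\tau)$. A fixed continuous-time decay rate corresponds to $1-\beta$ of order $\tau$. The main case of interest is thus that $\lambda$ and $1-\beta$ are small and comparable.

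If the physical constraint is $h(x)\le0$ and $h+\delta\le B$, then a controller that keeps $B\le\delta$ is safe. We therefore call $\delta$ the *tightening*.

### B. State-action control barrier functions with memory

**Definition 1 (SACBF [1], [2]).** A function $\hat Q$ of the state and the input is an *SACBF with safe set $\mathcal S$* if:

(i) $\mathcal S$ is non-empty and its states satisfy the state constraint;

(ii) at each state of $\mathcal S$, some input satisfies $\hat Q\le0$;

(iii) each such input keeps the successor in $\mathcal S$.

Any objective can then be minimized subject to $\hat Q\le0$, with safety and recursive feasibility on $\mathcal S$.

To give the filter *memory $(j,M)$*, we apply Definition 1 to an augmented system. Its state is $\xi=(x,w,\mu)$, where $w\in U^j$ lists the last $j$ inputs and $\mu\in\{0,\dots,M-1\}$ is a mode. Its input is $v=(u,\mu^+)$. In one step, $x$ follows (1), $u$ is shifted into $w$, and the mode becomes $\mu^+$. Memory $(0,1)$ is the setting of [1].

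The distance between two pairs $(\xi,v)$ and $(\xi',v')$ is
$$\|x-x'\|+|(w,u)-(w',u')|$$
if their current and next modes agree, and $+\infty$ otherwise.

### C. Problem formulation

**Definition 2 (Target).** Let $\varepsilon>0$ and $\delta\ge0$. A 1-Lipschitz function $Q(\xi,v)$ is an *$(\varepsilon,\delta)$-target* if every continuous $\hat Q$ with $\sup|\hat Q-Q|\le\varepsilon$ is an SACBF under the constraint $B(x)\le\delta$, with a safe set that contains every $\xi$ with $x\in\mathcal S_B$. The target is *permissive* if $Q(\xi,v)\le-\varepsilon$ whenever $f(x,u)\in\mathcal S_B$.

A normalization is needed because scaling up $Q$ would otherwise make any error harmless. A function with Lipschitz constant $L$, learned with error $\varepsilon$, is covered by replacing $\varepsilon$ with $\varepsilon/L$. A relaxed threshold $\hat Q\le\kappa$ is covered by subtracting $\kappa$.

**Problem:** What is the smallest $\delta$ for which every system satisfying Assumption 1 has an $(\varepsilon,\delta)$-target with memory $(j,M)$?

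## III. The limit of memoryless filters

We first show that a learning error acts like a sensor error combined with an actuator error. Let $G$ be a set of pairs $(\xi,v)$. An *$r$-run of $G$* is a finite trajectory $\xi_0,v_0,\dots,\xi_t$, with $t\ge0$ and $x_0\in\mathcal S_B$, in which each pair is within distance $r$ of a point of $G$. We call $G$ *$(r,\delta)$-robust* if the last state of every $r$-run satisfies
$$B(x_t)\le\delta\quad\text{and}\quad(\xi_t,v)\in G\text{ for some }v.\tag{4}$$

**Lemma 1 (Targets and robust sets).**

(i) If $Q$ is an $(\varepsilon,\delta)$-target, then $G=\{Q\le-\varepsilon\}$ is $(2\varepsilon,\delta)$-robust.

(ii) If $G$ is $(3\varepsilon,\delta)$-robust, then $Q=\min\{\operatorname{dist}(\cdot,G),3\varepsilon\}-\varepsilon$ is an $(\varepsilon,\delta)$-target.

*Proof.* (i) Take a shortest $2\varepsilon$-run that violates (4). Its last state $\xi_t$ differs from all earlier ones. Choose a continuous function $e(\xi)\in[-\varepsilon,\varepsilon]$ that equals $-\varepsilon$ at the earlier states and $\varepsilon$ at $\xi_t$, and put $\hat Q=Q+e$. The Lipschitz property gives $Q\le\varepsilon$ at each pair of the run, so $\hat Q\le0$ there. Hence $\xi_t$ belongs to the safe set of $\hat Q$. Then $B(x_t)\le\delta$ and $Q(\xi_t,v)+\varepsilon\le0$ for some $v$, a contradiction.

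(ii) Let $|\hat Q-Q|\le\varepsilon$. Then $\hat Q\le0$ on $G$. Conversely, a pair with $\hat Q\le0$ has distance at most $2\varepsilon$ from $G$, so it is within $3\varepsilon$ of a point of $G$. The last states of the $3\varepsilon$-runs therefore form a safe set for $\hat Q$. ∎

**Remark 1.** The safe set in (ii) does not depend on $\hat Q$, as is also the case in [1, Theorem 1]. If this independence is required, part (i) follows from the two functions $\hat Q=Q\pm\varepsilon$ alone, so our lower bounds then need only constant errors.

**Theorem 1 (Lower bound without memory).** Let $\beta\in(0,1)$, $0<\varepsilon\le(1-\beta)/2$, $Z:=2\beta\varepsilon/(1-\beta)$, and $b\ge Z$. On $\mathcal X=[0,Z]\times[-b,b]$ with the 1-norm, consider
$$y^+=\beta(y+2\varepsilon),\qquad z^+=\beta(z+2\varepsilon u),\qquad B(y,z)=y-|z|.$$
Then Assumption 1 holds with $\lambda=1-\beta$, and every $(\varepsilon,\delta)$-target with memory $(0,1)$ satisfies
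$$\delta\ge Z\left(1-\frac{Z}{\beta b}\right).$$

*Proof.* The set $\mathcal X$ is invariant because $\beta(Z+2\varepsilon)=Z$ and $b\ge Z$. Choosing $u=\pm1$ with $uz\ge0$ gives (2), and (3) follows from $2\beta\varepsilon\le1-\beta$.

Let $G$ be as in Lemma 1(i). Put $y_t=(1-\beta^t)Z$ and $b_t=\beta^t(b+Z)-Z$, so that $b_{t+1}=\beta(b_t-2\varepsilon)$. We claim that every state $(y_t,z)$ with $|z|\le b_t$ ends a $2\varepsilon$-run. For $t=0$, these states lie in $\mathcal S_B$.

Assume the claim for $t$, and let $|z|\le b_t-2\varepsilon$. By (4), there is a $u$ with $((y_t,z),u)\in G$. The state $(y_t,z-2\varepsilon u)$ also ends a run, and it is within $2\varepsilon$ of $(y_t,z)$. That run can therefore be continued with $u$, which leads to $(y_{t+1},\beta z)$. This proves the claim for $t+1$.

Let $t$ be the last index with $b_t\ge0$. Then $\beta^{t+1}<Z/b$, and $\delta\ge B(y_t,0)=(1-\beta^t)Z$ gives the result. ∎

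For this system, the construction of [1] with $h=B$ gives the 1-Lipschitz function
$$\max\{B(y,z),\;y+2\varepsilon-|z+2\varepsilon u|\}-\tfrac{1+\beta}{1-\beta}\varepsilon.$$
It is an $(\varepsilon,Z)$-target by [1, Theorem 1]. Letting $b\to\infty$ shows that $Z$ cannot be replaced by any smaller number.

## IV. Reducing the tightening with memory

### A. Following demonstrations with few labels

A *demonstration* of length $\ell$ is a trajectory $\zeta_0,u^{\rm d}_0,\dots,\zeta_\ell$ of (1) with $B(\zeta_{n+1})\le\beta B(\zeta_n)$ for all $n<\ell$. By (2), one starts from every state.

Our controller replays demonstrations from a library. Many of them may pass near the same state, so remembering the current one seems expensive. We use random exponential shifts, a technique from graph decomposition [12], [13], to ensure that only logarithmically many demonstrations compete at any state.

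**Lemma 2 (Replay with few labels).** Let Assumption 1 hold on a compact metric space $(\mathcal X,d)$, with $d$ in place of the norm. Let $\mathcal N$ be an $r$-net, let $\ell\le1/\lambda$ be a positive integer, and put
$$A:=\ln(4|\mathcal N|\ell),\qquad D:=108r(A+2).$$
Fix a demonstration $(\zeta_{i,n},u^{\rm d}_{i,n})$ of length $\ell$ from each $i\in\mathcal N$. Let $\nu\le\ell$ be an integer such that each demonstration lies in any given ball of radius $D$ for at most $\nu$ indices $n<\ell$.

Then there are a set of at most $C\nu A^2$ labels and a map $\Pi$ from (state, label) to (input, label) with the following property. Let $0\le p\le r/\lambda$, and suppose that a trajectory of (1) satisfies
$$(\bar u_t,m_{t+1})=\Pi(\tilde x_t,m_t),\qquad d(\tilde x_t,x_t)\le r,\qquad|u_t-\bar u_t|\le p,$$
with arbitrary $x_0$ and $m_0$. Then
$$B(x_t)\le\beta^tB(x_0)+2D+\min\Big\{t,\frac1{1-\beta}\Big\}\Big(\frac D\ell+6\lambda p\Big).\tag{5}$$

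*Proof.* *Step 1: candidate barriers.* Call $s=(i,n)$ with $0\le n\le\ell$ a *station*, and write $s^+=(i,n+1)$. Put $R=108r$. For shifts $E_i\in[0,A]$ to be chosen below, define
$$W_s(x):=B(\zeta_s)+2(1+\lambda)^{\ell-n}d(x,\zeta_s)+R(A-E_i)+\frac{Dn}{\ell},\qquad W:=\min_sW_s.$$
Each $W_s$ is 6-Lipschitz because $(1+\lambda)^\ell\le e$. Using the Lipschitz property of $B$, and a station $(i,0)$ within $r$ of $x$, we obtain
$$W_s(x)\ge B(x)+d(x,\zeta_s)+\frac{Dn}\ell,\qquad W(x)\le B(x)+7r+RA.\tag{6}$$

Say that $s$ is *active* at $x$ if $W_s(x)\le W(x)+R$. Suppose that $s$ is active at some point within $r$ of $x$. Then $W_s(x)\le B(x)+14r+R(A+1)$, and (6) gives
$$W_s(x)<B(x)+D,\quad n<\ell,\quad d(x,\zeta_s)<D,\quad B(\zeta_s)\ge W_s(x)-2D.\tag{7}$$
If moreover $x^+=f(x,u)$ with $|u-u^{\rm d}_s|\le p$, then $d(x^+,\zeta_{s^+})\le(1+\lambda)d(x,\zeta_s)+\lambda p$. Hence
$$\begin{aligned}W_{s^+}(x^+)&\le W_s(x)-(1-\beta)B(\zeta_s)+D/\ell+6\lambda p\\&\le\beta W_s(x)+2(1-\beta)D+D/\ell+6\lambda p.\end{aligned}\tag{8}$$

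*Step 2: few stations are active.* This step follows [13, Lemma 2.2]. Draw the $E_i$ independently from the exponential distribution with mean one, and put $k=\lceil3A\rceil$. At a fixed $\hat x\in\mathcal N$, write
$$V_i:=\min_nW_{i,n}(\hat x)=c_i-RE_i,$$
where $c_i$ is not random. We bound the probability that more than $k$ demonstrations have an active station at $\hat x$. We may assume $|\mathcal N|>k$.

Condition on the set $I$ of indices of the $k$ smallest values and on all the other values. Let $V$ be the smallest of those other values. The $V_i$ with $i\in I$ are then independent, each conditioned only on $V_i<V$. By the memoryless property, each satisfies $V_i\ge V-R$ with probability at most $1-e^{-1}$. The event in question requires this for all $i\in I$, so its probability is at most $(1-e^{-1})^k\le e^{-A}$.

We also have $\Pr(E_i>A)=e^{-A}$ and $2|\mathcal N|e^{-A}\le1/2$. We can therefore fix shifts in $[0,A]$ for which at most $k$ demonstrations have an active station at each net point. By (7), the set $\mathcal A(\hat x)$ of stations active at $\hat x\in\mathcal N$ has at most $k\nu$ elements.

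*Step 3: labels.* For each label $m$, form a set $\mathcal L_m$ by including every station independently with probability $1/(k\nu)$. Given $\hat x\in\mathcal N$ and $s\in\mathcal A(\hat x)$, the event
$$\mathcal L_m\cap\mathcal A(\hat x)=\{s\}\tag{9}$$
has probability at least $1/(ek\nu)$. There are at most $|\mathcal N|k\nu$ such pairs $(\hat x,s)$. Use $\lceil ek\nu\ln(2|\mathcal N|k\nu)\rceil\le C\nu A^2$ labels. A union bound then lets us fix the sets so that every pair satisfies (9) for some $m$.

*Step 4: the map.* Define $\Pi(\tilde x,m)$ as follows, breaking ties in a fixed way.

1. Let $s$ minimize $W_s(\tilde x)$ over $\mathcal L_m$. If $\mathcal L_m$ is empty or this station is not active at $\tilde x$, minimize over all stations instead. Output the input $u^{\rm d}_s$, which exists by (7).
2. Choose $\hat x\in\mathcal N$ within $r$ of $f(\tilde x,u^{\rm d}_s)$. If $W_{s^+}(\hat x)\le W(\hat x)+48r$, put $s'=s^+$. Otherwise, let $s'$ attain $W(\hat x)$. Output a label $m^+$ that satisfies (9) for $(\hat x,s')$.

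*Step 5: the closed loop.* By (3), the true successor $x^+$ is within $2r+\lambda p+r\le4r$ of $\hat x$. Its next measurement $\tilde x^+$ is within $5r$ of $\hat x$. The difference of two functions $W_s$ is 12-Lipschitz, so the switching rule ensures
$$W_{s'}(x^+)\le W_{s^+}(x^+).\tag{10}$$

At $\hat x$, the station $s'$ exceeds the minimum by at most $48r$, while every other station of $\mathcal L_{m^+}$ exceeds it by more than $108r$. Moving to $\tilde x^+$ changes each difference by at most $60r$. Thus $s'$ is active at $\tilde x^+$ and is the unique minimizer there over $\mathcal L_{m^+}$. The next call of $\Pi$ selects $s'$.

Let $s_t$ be the station selected at time $t$. By (8) and (10),
$$W_{s_{t+1}}(x_{t+1})\le\beta W_{s_t}(x_t)+2(1-\beta)D+D/\ell+6\lambda p.$$
Finally, $W_{s_0}(x_0)\le B(x_0)+D$ by (7), and $B(x_t)\le W_{s_t}(x_t)$ by (6). Iterating gives (5). ∎

### B. Storing a clock and a label

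For memory $(j,M)$ with $M\le1/\lambda$, define
$$q:=jn_u,\qquad T:=(M\lambda^{-q})^{1/(q+1)},\qquad\Lambda:=q+\ln(4N/\lambda),\tag{11}$$
where $N$ is the size of a smallest $\varepsilon$-net of $\mathcal X$. Note that $1\le T\le1/\lambda\le1/(1-\beta)$.

The value of $T$ comes from balancing two costs. Perturbing the inputs by about $K\varepsilon$ writes one of $K^q$ readable patterns into the input history, at a cost of $\lambda K\varepsilon$ per step. Together with the mode, these patterns form a clock of period $MK^q$. Renewing the commitment once per period costs $\varepsilon/(MK^q)$ per step. The two costs agree when $MK^q=T$.

**Theorem 2 (Upper bound with memory).** Let Assumption 1 hold, and let $0<\varepsilon\le\lambda/3$, $j\ge0$, and $1\le M\le1/\lambda$. Then there is a permissive $(\varepsilon,\delta)$-target with memory $(j,M)$ and
$$\delta\le C\Lambda^3\frac{\varepsilon}{(1-\beta)T}.$$
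For $j\ge1$, the factor $\Lambda^3$ can be replaced by $\Lambda^2$.

*Proof.* Put $r=3\varepsilon$. We apply Lemma 1(ii) to $G=G_0\cup G_1$. Here $G_0$ consists of all pairs with $f(x,u)\in\mathcal S_B$, and $G_1$ is the graph of a policy $\xi\mapsto v$ defined at every $\xi$. The second condition in (4) and permissiveness then hold automatically.

A step within $r$ of $G_0$ ends with $B\le2r$. It therefore suffices to bound $B$ along trajectories that start with $B(x_0)\le2r$ and arbitrary memory, and whose pairs are all within $r$ of $G_1$. Along such a trajectory, the policy reads $x$ and $w$ with errors at most $r$. Its input is applied with an error at most $r$, and modes are exact.

*The greedy policy.* If the policy minimizes $B(f(x,\cdot))$, then $B(x^+)\le\beta B(x)+3r$. Hence $\delta=3r/(1-\beta)$ is achievable. This proves the theorem whenever $T\le C\Lambda^2$.

*Adding a clock.* For the remaining cases, choose integers $P\le2^q/\lambda$ and $\ell\le\min\{P,1/\lambda\}$. We apply Lemma 2 on $\mathcal X\times\mathbb Z_P$, with a net of size $NP$. The second component, called the phase, increases by one at each step. We add $3D$ to the distance between points with different phases.

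Assumption 1 is preserved, and we can take $\nu=1$ because $\ell\le P$. Since $A\le2\Lambda$, we have $D\le C\Lambda\varepsilon$, and at most $M_0:=\lceil C\Lambda^2\rceil$ labels are needed. Below, unused memory values are read as a fixed valid value.

*Case $j=0$.* Here $T=M$. If $M<M_0$, use the greedy policy. Otherwise, take $P=\ell=\lfloor M/M_0\rfloor$, store the phase and the label in the mode, and run $\Pi$. By (5) with $p=r$,
$$B(x_t)\le2r+2D+\frac{2DM_0/M+6\lambda r}{1-\beta}\le C\Lambda^3\frac{\varepsilon}{(1-\beta)T}.$$

*Case $j\ge1$.* Put $K_1=\lceil1/(\lambda T)\rceil\le2/(\lambda T)$ and $\Sigma=\{0,\dots,K_1-1\}^{n_u}$. A de Bruijn sequence [15] gives a map $\phi:\Sigma^j\to\Sigma$ for which
$$(\sigma_1,\dots,\sigma_j)\mapsto(\sigma_2,\dots,\sigma_j,\phi(\sigma))$$
is a single cycle through $\Sigma^j$. Increase the mode by one modulo $M$ whenever $\sigma=0$. The pair $(\sigma,\mu)$ then runs through a single cycle of length $P=MK_1^q$. We use its position in this cycle as the phase. Since $M(\lambda T)^{-q}=T$, we have $T\le P\le2^qT$. Take $\ell=\lfloor T\rfloor$.

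Put $K=K_1M_0$. If $6\lambda K>1$, then $T<12M_0$ and the greedy policy suffices. Assume therefore that $6\lambda K\le1$.

Define the *digit* of an input coordinate by rounding it to the grid $5r\mathbb Z$ and reducing the grid index modulo $K$. View a digit as a pair consisting of a clock digit in $\{0,\dots,K_1-1\}$ and a label. Because $5rK\le5\lambda K\le1$, every $\bar u\in U$ is within $5rK$ of a grid point of $U$ with any prescribed digits.

The policy reads $\sigma$ from the clock digits of $w$, and the label from the first coordinate of the latest input. It evaluates $\Pi$ to obtain $(\bar u,m^+)$. It then commands a grid point within $5rK$ of $\bar u$ whose digits encode $\phi(\sigma)$ and $m^+$, and updates the mode as above.

A commanded input is applied with error at most $r$ and later read with a further error at most $r$. Since $2r<5r/2$, its digits are read correctly. From time $j$ on, all stored inputs were commanded by the policy. The phase and the label then evolve as required by Lemma 2, with $p=6Kr$ and $\lambda p\le r$.

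For each of the first $j$ steps, apply (5) to that step alone, with whichever phase and label were read. This gives $B(x^+)\le\beta B(x)+4D$. Consequently, for all $t$,
$$B(x_t)\le2r+(4j+2)D+\frac{2D/T+36\lambda Kr}{1-\beta}.$$
Since $j\le\Lambda$, $\lambda K\le2M_0/T$, and $(1-\beta)T\le1$, this is at most $C\Lambda^2\varepsilon/((1-\beta)T)$. ∎

The clock only serves to distinguish repeated visits of a demonstration to the same place. It can be dropped if the demonstrations keep moving.

**Corollary 1 (Moving demonstrations).** Let Assumption 1 hold, let $0<\varepsilon\le\lambda/3$, and let $\ell\le1/\lambda$ be a positive integer. Suppose that every state starts a demonstration of length $\ell$ with $\|\zeta_n-\zeta_{n'}\|\ge\varepsilon|n-n'|$ for all $n,n'<\ell$. Then there is a permissive $(\varepsilon,\delta)$-target with memory $(1,1)$ and
$$\delta\le C\Lambda^3\frac{\varepsilon}{(1-\beta)\ell}.$$
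In particular, $\delta=O(\Lambda^3\varepsilon)$ if $\ell$ is of order $1/(1-\beta)$.

*Proof.* Apply Lemma 2 on $\mathcal X$ itself, with $r=3\varepsilon$. We can take $\nu\le1+2D/\varepsilon\le C\Lambda$, so there are $K\le C\Lambda^3$ labels. If $6\lambda K>1$, then $\ell<6K$ and the greedy policy gives the bound. Otherwise, store the label in the latest input as in the proof of Theorem 2, without clock digits. Then (5) with $p=6Kr$ gives the bound, because $1-\beta\le\lambda\le1/\ell$. ∎

## V. Lower bounds with memory

The next system is a slowly filling tank that must be drained just when it is full. Its level is too small for the target to resolve, so the filter has to count steps.

**Theorem 3 (Lower bound with memory).** Let $\beta\in(0,1)$, $\lambda\in[1-\beta,1]$, $0<\varepsilon\le\lambda/3$, $n_u\ge1$, $j\ge0$, and $1\le M\le1/\lambda$. There is a planar system satisfying Assumption 1 with the following properties.

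(i) Every $(\varepsilon,\delta)$-target with memory $(j,M)$ satisfies
$$\delta\ge\frac{1}{256(2j+8^q)}\cdot\frac{\varepsilon}{(1-\beta)T}.$$

(ii) Every $(\varepsilon,\delta)$-target, with any memory, satisfies $\delta\ge\lambda\varepsilon/(1-\beta)$.

*Proof.* *The system.* Put
$$k=\lceil(2j+8^q)T\rceil,\qquad a=\varepsilon/2,\qquad\eta=a/(4k),\qquad Y=\lambda/(1-\beta).$$
Let $\mathcal X=[-Y,Y]\times[0,a]$ with the 1-norm, and let $B(y,z)=y$. Define
$$f_{\rm fill}(y,z)=\big(\beta y+[z+\eta-a]_+,\ \min\{z+\eta,a\}\big),$$
$$f_{\rm drain}(y,z)=\big(\beta y+[a-\eta-z]_+,\ 0\big).$$
Both maps are 1-Lipschitz, and they differ by at most $\varepsilon$.

Let $e_1$ be the first unit vector. Let $\theta(u)$ be the projection of $e_1^\top u+1/2$ onto $[0,1]$, and let $\rho(u)=\min\{|u-e_1|,|u+e_1|\}\le1$. Set
$$f=(1-\theta(u))f_{\rm fill}+\theta(u)f_{\rm drain}+\big(\lambda\rho(u)/2,\ 0\big).$$

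The *loss* $g:=y^+-\beta y$ lies in $[0,\lambda]$, so $\mathcal X$ is invariant. Condition (3) holds because $\varepsilon+\lambda/2\le\lambda$. The loss vanishes for $u=-e_1$ if $z\le a-\eta$, and for $u=e_1$ otherwise. This proves (2).

Given a target, let $G$ be as in Lemma 1(i). All runs below are $2\varepsilon$-runs of $G$.

*Proof of (ii).* Start from $y=0$. At each step, take an input from $G$ and clip its first coordinate to $[-1+2\varepsilon,1-2\varepsilon]$. This produces runs of any length with $\rho\ge2\varepsilon$, and hence $g\ge\lambda\varepsilon$, at every step. Therefore $\delta\ge\lambda\varepsilon/(1-\beta)$.

*Proof of (i).* Since $k\le2(2j+8^q)T$, it suffices to derive a contradiction from $8k(1-\beta)\delta<a/8$.

Let $\bar y\le\delta$ be the supremum of $y$ over the last states of all runs. Take a run that ends with $y\ge\bar y-a/8$, and reset time to zero at its end. Every continuation of this run satisfies $y_{t+1}\ge y_t-(1-\beta)\delta+g_t$. For $t\le8k$, this implies
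$$\bar y-a/4<y_t\le\bar y,\qquad\sum_{s<t}g_s<a/4.\tag{12}$$

Partition $\mathbb R^{n_u}$ into a grid of cubes of side $\varepsilon$. The *type* of $\xi$ consists of its mode and the ordered list of cubes that contain its $j$ stored inputs. By (12), two states of the same type on a continuation of length at most $8k$ are within $a/4+a+\varepsilon\le2\varepsilon$ of each other.

We can therefore continue the run for $8k$ steps by the following rule. When a type occurs for the first time, choose $v$ with $(\xi,v)\in G$. When it recurs, reuse that $v$. Under this rule, the current type determines both the input and the next type.

By (12),
$$\sum_{t<8k}\rho(u_t)<\frac{\varepsilon}{4\lambda}<\frac12.$$
Hence $\theta(u_t)\in\{0,1\}$, so every step is a pure fill or a pure drain. Put $K=1/(\lambda T)\ge1$, and call an input *large* if $\rho(u)>K\varepsilon$. The same inequality shows that fewer than $T/4$ inputs are large.

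The inputs that are not large lie in at most $2(2K+2)^{n_u}\le(8K)^{n_u}$ cubes. States that store no large input thus have at most $M(8K)^q=8^qT$ types. Among the times $j,\dots,k$, at most $jT/4$ have a large input in storage, and
$$k-j+1-jT/4>8^qT.$$
So a type repeats by time $k$. From time $k$ on, the inputs are periodic with period at most $k$.

If a drain occurs at a time in $[k,2k)$, the next drain follows within $k$ steps. The level is then at most $(k-1)\eta$, so that drain loses at least $a-k\eta=3a/4$. Otherwise, no drain occurs in $[k,8k)$. The inflow during these steps is $7k\eta=7a/4$, so the loss from overflow is at least $3a/4$. Both cases contradict (12). ∎

For fixed $j$ and $n_u$, Theorems 2 and 3(i) match up to the factor $\Lambda^3$. For $q\ge\log_2(1/\lambda)$ we have $T\ge1/(2\lambda)$, and Theorem 2 meets the floor in Theorem 3(ii) up to $C\Lambda^3$. The floor also shows that a small $\lambda$ is necessary: for $\lambda=1$, no memory removes the factor $1/(1-\beta)$.

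Finally, some dependence on the size of the state space is unavoidable. In the following example $(1-\beta)T=1$, yet $\delta/\varepsilon$ is unbounded.

**Proposition 1.** Let $H\ge2$ be an integer, $\lambda=1-\beta=1/H$, and $0<\varepsilon\le\lambda/3$. There is a system with $n_u=2$ and $n_x=2H+1$, satisfying Assumption 1, for which every $(\varepsilon,\delta)$-target with memory $(0,H)$ has $\delta\ge(H^{1/3}/9-1)\varepsilon$.

*Proof.* The state consists of $y\in[0,H\varepsilon]$ and $z^1,\dots,z^H\in[-\varepsilon/2,\varepsilon/2]^2$, with norm $|y|+\sum_i|z^i|$. Let $B=y$ and
$$y^+=\beta y+|z^1-\varepsilon u/2|,\qquad(z^1,\dots,z^H)^+=(z^2,\dots,z^H,0).$$
Condition (3) holds, and $u=2z^1/\varepsilon$ gives (2).

Let $G$ be as in Lemma 1(i). Define the type of a state as $(\mu,\lfloor y/\varepsilon\rfloor,z^2,\dots,z^H)$. States of the same type are within $2\varepsilon$ of each other. For each type that contains the last state of a $2\varepsilon$-run, fix one such state and one input $v$ that $G$ allows there. Using this $v$ throughout the type generates a $2\varepsilon$-run from every initial state with $y=0$.

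Put $L=H(\delta/\varepsilon+1)$ and $n=\lceil\sqrt{2L}\rceil\le3\sqrt L$. Draw the initial $z^i$ independently and uniformly from an $n\times n$ grid with spacing $\varepsilon/n$. At each time $t<H$, the input belongs to a set of at most $L$ values determined by the current $z^2,\dots,z^H$. This set is independent of the current $z^1$.

Each input value gives a loss below $\varepsilon/(2n)$ for at most one grid point. The expected loss per step is therefore at least $\varepsilon/(4n)$. Since $\sum_{t<H}\beta^t\ge H/2$,
$$\delta\ge\mathbb E\,y_H\ge\frac{H\varepsilon}{8n}\ge\frac{H\varepsilon}{24\sqrt L}.$$
Thus $(\delta/\varepsilon+1)^{3/2}\ge\sqrt H/24$, which implies the claim. ∎

## VI. Discussion

**Comparison with existing tightening results:** The analyses in [1], [2], [4] fix a certificate and derive a sufficient margin. Here the certificate is optimized as well. Theorem 1 shows that redesigning it cannot improve the worst-case bound of [1] without memory. Theorem 2 improves the dependence on $1/(1-\beta)$ while keeping the online test $\hat Q\le0$, with no model evaluation and no online learning.

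**Comparison with feedback under measurement errors:** The mechanism behind Theorem 1 is classical. Sample-and-hold feedback tolerates measurement errors that are small relative to the sampling interval [6], while robustness independent of the sampling rate requires a smooth control Lyapunov function [7]. An internal model [8] or hysteresis [9], [10] can overcome this obstruction. Our contribution is the exact constant for learned filters and the quantitative trade-off between memory and tolerated error.

**Origins of the techniques:** The switching rule in Lemma 2 is the hysteresis rule of synergistic Lyapunov functions [10]. Replaying input sequences to limit compounding errors is known as action chunking, and is analyzed for open-loop stable systems in [11]. The exponential shifts are from [12], [13]. The label sets are a form of superimposed code [14], and signaling through a quantized control action goes back to [16]. Their combination here yields a memory exponent that does not depend on $n_x$.

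**Limitations:** Theorem 2 is an existence result for the target, whose offline definition uses $f$ and $B$. We do not analyze its training or the cost of the non-convex online problem, and past inputs enlarge the domain on which it must be learned. The constants are not optimized.

The lower bounds are worst-case statements about filters that threshold a learned function at the current augmented state. They do not cover controllers that use a model online. The system in Theorem 3 contains a reset, so the theorem does not show that the exponent is tight for finely sampled Lipschitz differential equations.

## VII. Conclusions and future work

Under Assumption 1, we determined up to logarithmic factors how the worst-case tightening for Lipschitz SACBFs depends on a fixed number of past inputs and on the number of modes. Without memory, the bound of [1] is optimal including its constant. For $\lambda=1-\beta$, using $M\le1/\lambda$ modes divides it by about $M$, and using $j$ past inputs reduces the exponent of $1/(1-\beta)$ to $1/(jn_u+1)$.

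Two questions remain open. One is the exact power of $\Lambda$. The other is whether one past input gives a polylogarithmic factor for all finely sampled Lipschitz systems, without the hypothesis of Corollary 1.
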